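\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hv}{\mathcal{H}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Lossless Densification: How Many Features Does a Regular Representation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform sampling of features preserves Euclidean geometry when the data are regular, meaning that no feature carries much more than its share of any norm. Regularity can be improved by an isometry, and we study how many features the best isometric representation needs. For any $N$ vectors of rank $r$, we prove that $O(\epsilon^{-2}r\log N)$ features suffice to keep every inner product exactly and to come within a factor $1+\epsilon$ of the best regularity attainable in any dimension. For $r^{1+\delta}\le N\le\exp(r^{1/4})$ we prove that $\Omega(r\log N)$ features are necessary, even for sign vectors and even if any constant factor in regularity may be lost. For $N=r$ we prove a lower bound of $N(\log N)^{1/11}$. Thus the Gram matrix of $N$ bounded functions can always be reproduced by comparably bounded functions on $O(N\log N)$ points, but not in general on $O(N)$ points.
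\end{abstract}

\section{Introduction}
The random subspace method (RS) of Ho \cite{ho} reduces dimension by keeping a uniformly random set of features. Lim and Durrant \cite{ld} gave it a Johnson--Lindenstrauss guarantee governed by a regularity constant $c$. They stressed that $c$ depends on the representation of the data, and proposed to lower it by a \emph{densifying} map that leaves the geometry unchanged. Their map is one fixed Householder reflection, and they left open the choice of a map adapted to the data.

Here we allow every isometry. Each dataset then has an intrinsic regularity $\gamma$, the best that can be reached with unlimited features. This number is relevant to RS only if it can be reached with the features actually available, so the basic question is how many are required. We show that $O(r\log N)$ always suffice for $N$ vectors of rank $r$. One might expect the logarithm to be an artefact of random sampling, as it is in spectral sparsification. Our main results show that it is necessary. We obtain a matching lower bound when $N$ is polynomially larger than $r$, and a superlinear lower bound even when $N=r$.

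\section{Background and Motivation}
Throughout, $\T_N=\{X_1,\dots,X_N\}\subset\R^d$ is a family of non-zero vectors, and its \emph{rank} is the dimension of its span. We write $[n]=\{1,\dots,n\}$. The letters $C,C_0,\dots$ denote absolute constants.

\subsection{Random Subspace and Regularity}
The regularity of $\T_N$ is
\[
c(\T_N):=\max_i\frac{d\,\|X_i\|_\infty^2}{\|X_i\|_2^2}\in[1,d].
\]
By \cite{ld}, sampling $O(c^2\epsilon^{-2}\log N)$ features preserves all $N$ norms up to $1\pm\epsilon$. Related results for coordinate projections appear in \cite{mv}. To preserve distances, one takes $\T_N$ to be the family of \emph{differences} of the points. The hypothesis in \cite{ld} is phrased for the points, but the proof applies it to their differences. This is needed, since RS usually merges two sign vectors that differ in a single feature.

\subsection{Isometric Densification}
For $m$ at least the rank of $\T_N$, define
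\[
c_m(\T_N):=\min_V c(V\T_N),\qquad \gamma(\T_N):=\inf_m c_m(\T_N),
\]
where $V$ ranges over linear isometries from the span of $\T_N$ into $\R^m$. For smaller $m$ put $c_m=\infty$. Let $G$ be the Gram matrix of the vectors $X_i/\|X_i\|_2$. Then $c_m\le A^2$ holds exactly when
\begin{equation}\label{eq:gram}
G=\frac1m\sum_{j=1}^m y_jy_j^T\quad\text{for some }y_1,\dots,y_m\in[-A,A]^N .
\end{equation}

A random rotation gives $c_m=O(\log 2N)$, and the randomized Hadamard transform \cite{ac} is a fast substitute for it. Kashin and Szarek \cite{ks1,ks2} studied which Gram matrices arise from uniformly bounded functions, and showed that $\gamma$ can be unbounded. Alon, Makarychev, Makarychev and Naor \cite{ammn} showed that it can have order $\log N$; see also \cite{kashin}. For many datasets $\gamma$ is much smaller. It equals $1$ for every rotated copy of a family of sign vectors.

When $m$ equals the rank, the problem is to find an orthonormal basis having small inner products with given vectors. The search for uniformly bounded bases of homogeneous polynomials \cite{bourgain}, recently completed in all dimensions \cite{gfr,wzz}, is an instance of this.

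\subsection{Motivation}
Carath\'eodory's theorem shows that $O_\epsilon(r^2)$ features suffice to reach regularity $(1+\epsilon)\gamma$. One can also apply the sparsification theorem of Batson, Spielman and Srivastava \cite{bss} and rotate the leftover covariance at random, which gives $O_\epsilon(r\log^2N)$. We know of no earlier lower bound beyond the rank when a constant factor in regularity may be lost.

Two neighbouring problems suggest that a linear number of features might be enough. If lengths may change by a factor $1\pm\epsilon$, then \cite{bss} removes the logarithm from Rudelson's sampling bound \cite{rudelson}, and $O_\epsilon(r)$ features suffice. If exactness is kept but $y_jy_j^T$ in \eqref{eq:gram} is relaxed to $y_jz_j^T$, then Kashin's decomposition gives Grothendieck's theorem with $O(N)$ bounded terms (see \cite{pisier} for this circle of ideas). We shall see that the exact, symmetric problem behaves differently from both.

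\section{Theory}
We give one upper bound and two lower bounds. The proofs are in the Appendix.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\T_N$ have rank $r$ and let $\epsilon\in(0,1]$. If $m\ge C\epsilon^{-2}r\ln(2N)$, then
\[
\gamma(\T_N)\le c_m(\T_N)\le(1+\epsilon)\,\gamma(\T_N).
\]
\end{theorem}

A \emph{sign vector} has all its entries in $\{-1,1\}$. Any family of sign vectors has $c=\gamma=1$.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
For each $A\ge1$ there is $\kappa_A>0$ with the following property. Whenever $1\le\ln(N/r)\le r^{1/4}$, there is a family of $N$ sign vectors of rank at most $r$ for which
\[
c_m\le A^2\quad\Longrightarrow\quad m\ge\kappa_A\,r\ln(N/r).
\]
\end{theorem}

\begin{theorem}[No Linear Bound]\label{thm:square}
For each $A\ge1$ and all sufficiently large $N$, there is a family of $N$ sign vectors for which
\[
c_m\le A^2\quad\Longrightarrow\quad m\ge N(\ln N)^{1/11}.
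\]
\end{theorem}

Let $m_A(r,N)$ be the least $M$ such that every family of $N$ vectors of rank at most $r$ has $c_m\le A^2\gamma$ for some $m\le M$. The theorems immediately give:

\begin{corollary}\label{cor:main}
Fix $A>1$ and $\delta>0$. As $r\to\infty$,
\[
m_A(r,N)=\Theta(r\log N)\qquad\text{for } r^{1+\delta}\le N\le\exp(r^{1/4}),
\]
and $r(\ln r)^{1/11}\le m_A(r,r)=O(r\log r)$.
\end{corollary}

\emph{Comment on Corollary \ref{cor:main}.} The bounds carry over to pairwise distances. For the upper bound, $n$ points have fewer than $n^2$ differences. For the lower bounds, replace the sign vectors $X_i$ by the points $0,6X_1,6^2X_2,\dots,6^NX_N$. Their differences have regularity at most $(7/5)^2<2$ and include a multiple of every $X_i$.

\subsection{Discussion of Bounds}
The constant $\gamma$ is a convex quantity. It is the least $c$ such that
\[
G\in c\cdot\mathrm{conv}\{yy^T:y\in[-1,1]^N\}.
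\]
One direction is \eqref{eq:gram}. For the other, a term of weight $p$ can be repeated $\lfloor pm\rfloor$ times and rescaled by a factor tending to $1$, with zero features as padding. So Theorem \ref{thm:upper} says that, from about $r\log N$ features onwards, the non-convex search for the best isometry has essentially the value of its convex relaxation. The lower bounds show that with fewer features the ratio of the two can be arbitrarily large. In particular, having a bounded tight frame does not imply having a bounded orthonormal basis.

The upper bound comes from RS itself. We sample features from a nearly optimal representation and apply one Newton step towards whitening \cite{bb}. The remaining error in the covariance is positive semidefinite and of second order, so it can be stored in a few additional features.

For the lower bounds, the original features are the points of a finite geometry, and each is encoded by the lines through it. We choose the data so that every feature of every regular representation is close to sparse in this encoding. A quadratic certificate then shows that one new feature can account for only a bounded number of original ones. When $N\gg r$, random data vectors force the required sparsity.

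When $N=r$ there are too few data vectors for that argument. We instead force sparsity in a much smaller, compressed copy of the encoding, and transfer it back through a chain of maps that nearly conserve energy. The chain relies on a family of Walsh characters whose short products leave the family. Both lower bounds use Riesz products and the norm from Montgomery-Smith's work on Rademacher sums \cite{ms}. The use of atypical Hamming weights was suggested by non-rigidity results for the Walsh system \cite{aw,malykhin}.

\section{Densifying with Householder Transforms}
Theorem \ref{thm:upper} gives a nearly optimal version of the preprocessing in \cite{ld} when the number of features is large compared with the rank.

\begin{proposition}[Optimal Densification]\label{prop:house}
Consider $n\ge2$ distinct points in $\R^d$ whose differences have rank $r$ and intrinsic regularity $\gamma$. Let $\epsilon,\eta,\delta\in(0,1)$ and $d\ge C\eta^{-2}r\ln n$. There is a product of at most $r$ Householder reflections after which the differences have regularity at most $(1+\eta)\gamma$. Applying RS with
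\[
3(1+\eta)\,\gamma\,\epsilon^{-2}\ln(n^2/\delta)\le k\le d
\]
features, and scaling by $\sqrt{d/k}$, then preserves all squared distances up to $1\pm\epsilon$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Take the isometry $V$ of Theorem \ref{thm:upper} with $m=d$, and an orthonormal basis $f_1,\dots,f_r$ of its domain. At step $i$, reflect the current image of $f_i$ onto $Vf_i$. The normal of this reflection is orthogonal to $Vf_1,\dots,Vf_{i-1}$, so these vectors stay fixed.

For a transformed difference $X$, the numbers $dX_j^2/\|X\|_2^2$ have mean $1$ and lie in $[0,c]$, where $c=(1+\eta)\gamma$. The multiplicative Chernoff bound remains valid without replacement \cite[Theorem 4]{hoeffding}, and gives failure probability at most $2\exp(-k\epsilon^2/(3c))$. Now take a union bound over pairs.
\end{proof}

\emph{Comments on Proposition \ref{prop:house}.} No isometry into any dimension gives regularity below $\gamma$. The reflections can be applied in $O(rd)$ operations. We do not claim that they can be found efficiently, because the proof of Theorem \ref{thm:upper} starts from a nearly optimal representation.

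\section{Conclusions and Future Work}
We determined the number of features needed for lossless densification, up to a constant factor, for $r^{1+\delta}\le N\le\exp(r^{1/4})$. It is $r\log N$, whereas order $r$ suffices if a small distortion is tolerated.

For $N=r$ we proved that the answer is $N(\log N)^{\Theta(1)}$, but we have not determined the exponent. Our value $1/11$ is not optimized. We also do not know whether the factor $\epsilon^{-2}$ in Theorem \ref{thm:upper} is necessary.

\appendix
\section{Proofs of Bounds}
Besides Hoeffding's inequality \cite{hoeffding}, we use four published results. The first is Bousquet's inequality for linear functionals, simplified using $2\sqrt{xy}\le x+y$.

\begin{lemma}[Bousquet \cite{bousquet}]\label{lem:bous}
Let $Y_1,\dots,Y_n$ be independent copies of a centred random vector $Y$ with $\|Y\|_2\le B$ and $\E\ip{y}{Y}^2\le\sigma^2$ for all unit $y$. With probability at least $1-e^{-t}$,
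\[
\Big\|\frac1n\sum_l Y_l\Big\|_2\le2\sqrt{\frac{\E\|Y\|_2^2}{n}}+\sigma\sqrt{\frac{2t}{n}}+\frac{2Bt}{n}.
\]
\end{lemma}

\begin{lemma}[Matrix Chernoff \cite{tropp}, Theorem 1.1]\label{lem:tropp}
Let $Z_1,\dots,Z_n$ be independent copies of $Z\in\R^r$, with $\E ZZ^T=I$ and $\|Z\|_2^2\le B$. Then $\|\frac1n\sum_lZ_lZ_l^T\|\le2$ except with probability $r(e/4)^{n/B}$.
\end{lemma}

\begin{lemma}[$\epsilon$-nets \cite{hw,behw}]\label{lem:net}
Let $\mu$ be a finitely supported probability measure on $\R^n$ and let $\epsilon\in(0,1/2]$. Some set of at most $Cn\epsilon^{-1}\ln(1/\epsilon)$ points of the support meets every open half-space of measure at least $\epsilon$.
\end{lemma}

\begin{lemma}[Hoffmann-J{\o}rgensen; \cite{lt}, Proposition 6.8]\label{lem:hj}
Let $S$ be a finite sum of independent symmetric variables, each bounded by $A$ in absolute value. If $\pr\{|S|>A\}\le(8\cdot3^p)^{-1}$, then $\E|S|^p\le4(3A)^p$.
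\end{lemma}

\subsection{Proof of the Upper Bound}
Start with an isometric representation in some $\R^d$ of regularity $c\le(1+\epsilon/3)\gamma$. Scale its vectors so that $\|X_i\|_2^2=d$. Let the columns of $Q\in\R^{d\times r}$ be an orthonormal basis of their span. Put $x_i=Q^TX_i/\sqrt d$, and let $\xi_j$ be $\sqrt d$ times the $j$-th row of $Q$. The $x_i$ are unit vectors, and
\[
\frac1d\sum_j\xi_j\xi_j^T=I,\qquad|\ip{\xi_j}{x_i}|\le\sqrt c .
\]
It suffices to find an isometry $V:\R^r\to\R^m$ with $m\|Vx_i\|_\infty^2\le(1+\epsilon/2)c$ for all $i$. Write
\[
\theta=\epsilon/12,\qquad\Gamma=\sqrt{c/(1-\theta)},\qquad\ell=\ln(2N),\qquad\ell'=\min(\ell,r).
\]

\emph{Reweighting.} Let $\omega_j=1-\theta+\theta\|\xi_j\|_2^2/r$, and let $Z=\xi_j/\sqrt{\omega_j}$ with probability $\omega_j/d$. Then $\E ZZ^T=I$. If $z=\xi_j/\sqrt{\omega_j}$ and $\rho(z)=\|z\|_2^2/r$, then $1/\omega_j=(1-\theta\rho(z))/(1-\theta)$. Hence every value $z$ of $Z$ satisfies
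\begin{equation}\label{eq:room}
\|z\|_2^2\le r/\theta,\qquad|\ip{z}{x_i}|\le\Gamma\big(1-\theta\rho(z)/2\big).
\end{equation}
By Carath\'eodory's theorem we may alter the probabilities so that $Z$ takes at most $r^2+1$ of these values and still has $\E ZZ^T=I$.

\emph{Sampling.} Let $m_2=\lceil\theta m\rceil$ and $m_1=m-m_2$. If the constant in the theorem is large enough, then $m_2\ge r$, $m_1\ge(1-2\theta)m$ and $\beta:=\sqrt{r\ell/m_1}\le\theta/12$. In particular $7\beta+40\beta^2/\sqrt\theta\le\theta$. Draw independent copies $Z_1,\dots,Z_{m_1}$ and set
\[
\Delta=\frac1{m_1}\sum_lZ_lZ_l^T-I.
\]

We use Lemma \ref{lem:bous} with $t=10\ell$. For a fixed value $z$, the centred scalar $z^T(ZZ^T-I)x_i$ has variance at most $\Gamma^2\|z\|_2^2$ and absolute value at most $2\Gamma\|z\|_2\sqrt{r/\theta}$. Thus, except with probability $(2N)^{-10}$,
\begin{equation}\label{eq:scalar}
|z^T\Delta x_i|\le\Gamma\sqrt{\rho(z)}\,\big(7\beta+40\beta^2/\sqrt\theta\big)\le\theta\Gamma\sqrt{\rho(z)}.
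\end{equation}
The vector $Y=(ZZ^T-I)x_i$ has $\E\|Y\|_2^2\le\Gamma^2r$, and we may take $\sigma=\Gamma$ and $B=2\Gamma\sqrt{r/\theta}$. With the same exceptional probability,
\begin{equation}\label{eq:vector}
\|\Delta x_i\|_2\le\Gamma\Big(\frac{2\beta}{\sqrt\ell}+\frac{\sqrt{20}\,\beta}{\sqrt r}+\frac{40\beta^2}{\sqrt{\theta r}}\Big)\le\frac{\theta\Gamma}{\sqrt{\ell'}}.
\end{equation}
As $r\le N$, there are at most $3N^3$ such events. Lemma \ref{lem:tropp} gives $\|\Delta\|\le1$ with probability at least $1/2$. Fix a sample for which all these bounds hold.

\emph{Correction.} Put $z_l=(I-\Delta/2)Z_l$. By \eqref{eq:room} and \eqref{eq:scalar}, with $\rho=\rho(Z_l)$,
\[
|\ip{z_l}{x_i}|\le\Gamma\big(1+\theta(\sqrt\rho-\rho)/2\big)\le\Gamma(1+\theta/8).
\]
Moreover
\[
\frac1{m_1}\sum_lz_lz_l^T=(I-\Delta/2)^2(I+\Delta)=I-R,\qquad R=\Delta^2(3I-\Delta)/4 .
\]
Since $\|\Delta\|\le1$, we have $0\preceq R\preceq\Delta^2$. So the vectors $y_i=R^{1/2}x_i$ satisfy $\|y_i\|_2^2\le\theta^2\Gamma^2/\ell'$ by \eqref{eq:vector}.

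There is an orthogonal matrix $O$ with $r\|Oy_i\|_\infty^2\le6\ell'\|y_i\|_2^2$ for all $i$. This is trivial if $\ell'=r$. Otherwise choose $O$ at random and take a union bound, using that a coordinate of a uniform unit vector exceeds $s$ in absolute value with probability at most $2e^{-rs^2/2}$. Repeat each output coordinate of $O$ exactly $g=\lfloor m_2/r\rfloor\ge m_2/(2r)$ times, divide by $\sqrt g$, and pad with zeros. This gives an isometry $O':\R^r\to\R^{m_2}$ with
\[
m\|O'y_i\|_\infty^2\le12\theta^2\Gamma^2m/m_2\le\Gamma^2 .
\]
The map
\[
Vx=\Big(\big(\ip{z_l}{x}/\sqrt{m_1}\big)_{l\le m_1},\ O'R^{1/2}x\Big)
\]
satisfies $V^TV=(I-R)+R=I$, and
\[
m\|Vx_i\|_\infty^2\le\frac{(1+\theta/8)^2\,c}{(1-\theta)(1-2\theta)}\le(1+5\theta)c\le(1+\epsilon/2)c .
\]
This proves Theorem \ref{thm:upper}. \qed

\subsection{A Common Framework for the Lower Bounds}
For an integer $K\ge1$, define
\[
\|z\|_{(K)}:=\max\{\ip{\phi}{z}:\|\phi\|_\infty\le1,\ \|\phi\|_2^2\le K\}.
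\]
This norm is non-decreasing in $K$.

\begin{lemma}\label{lem:split}
Suppose $\|z\|_{(K)}\le A$. Write $z=v+w$, where $v$ keeps the entries larger than $A/K$ in absolute value. Then $v$ has at most $K$ non-zero entries, $\|v\|_1\le A$ and $\|w\|_2^2\le A^2/K$.
\end{lemma}

\begin{proof}
For the first two claims, let $\phi$ consist of the signs of up to $K$ entries of $v$. If $\|w\|_2>A/\sqrt K$, then $\phi=\sqrt K\,w/\|w\|_2$ is admissible and $\ip{\phi}{z}>A$.
\end{proof}

\emph{The geometry.} Let $q$ be a power of two, let $4\le b\le q$, and let $T$ be a finite set. The set of \emph{points} is $\Omega=\F_q^4\times T$. Choose distinct $\alpha_1,\dots,\alpha_b\in\F_q$ and put $d_a=(1,\alpha_a,\alpha_a^2,\alpha_a^3)$. Any four of these directions are linearly independent. A \emph{line} of direction $a$ is a set $(x+\F_qd_a)\times\{\tau\}$. There are $|\Omega|/q$ lines in each direction.

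We consider real vectors $u$ indexed by lines. Write $u_a$ for the part of $u$ in direction $a$, and put $e(u)=\|u\|_2^2/b$. For $p\in\Omega$, let $\iota_p$ be the indicator vector of the $b$ lines through $p$.

\emph{The data.} A \emph{test} is a linear functional of $u$ that takes a value in $\{-1,1\}$ at every $\iota_p$. A test $x$ defines the sign vector $(x(\iota_p))_{p\in\Omega}$. Our datasets will consist of these vectors, for a list of $N$ tests that spans the dual space. Their rank is at most the number of lines.

Suppose that such a dataset has $c_m\le A^2$. Let $X$ be the matrix whose rows are the tests, and let $\Sigma=|\Omega|^{-1}\sum_p\iota_p\iota_p^T$. Then $G=X\Sigma X^T$. The vectors $y_j$ in \eqref{eq:gram} lie in the range of $G$, so each is the image under $X$ of some vector. Let $u$ be uniform over these $m$ preimages. Since $X$ is injective,
\begin{equation}\label{eq:feasible}
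\E\,uu^T=\Sigma,\qquad|x(u)|\le A\ \text{ for every test $x$ in the list}.
\end{equation}
In particular, every quadratic form has the same mean on $u$ as on $\iota_p$ for uniform $p$.

\emph{The certificate.} For $U\subseteq\Omega$, let
\[
Q_U(u)=\frac1{b^2}\sum_{p\in U}\ \sum_{\substack{\ell,\ell'\ni p\\ \ell\ne\ell'}}u_\ell u_{\ell'},
\]
where the inner sum is over ordered pairs of lines. Distinct points share at most one line, so $Q_U(\iota_p)$ is $1-1/b$ if $p\in U$ and is $0$ otherwise. Hence \eqref{eq:feasible} gives
\begin{equation}\label{eq:cert}
\E\,Q_U(u)\le\tfrac14\quad\Longrightarrow\quad|\Omega\setminus U|\ge\tfrac23|\Omega| .
\end{equation}

\begin{lemma}\label{lem:lines}
Let $K\ge q$, and suppose $\|u_a\|_{(K)}\le1$ for all $a$.
\begin{enumerate}
\item[(i)] For each $\eta\in[2/\sqrt b,1]$ there is a set $P$ of at most $2/\eta^2$ points such that $Q_U(u)\le2\sqrt\eta+3\sqrt{q/K}$ whenever $U\cap P=\emptyset$.
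\item[(ii)] For every $U$, $\;Q_U(u)\le2e(u)+3b^{-1/4}+3\sqrt{q/K}$.
\item[(iii)] For every $U$, $\;Q_U(u)\le3(q/b)e(u)+R(u)$, where $R$ is a fixed non-negative quadratic form with $R(\iota_p)=q^{-2}$ for all $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split each $u_a$ by Lemma \ref{lem:split}. This gives $u=v+w$ with $\|v_a\|_1\le1$, $e(v)\le e(u)$ and $\|w\|_2^2\le b/K$. We have $Q_U(u)=u^TMu/b^2$, where $M$ is the adjacency matrix of the graph joining distinct lines that meet in $U$. Its degrees are at most $qb$, so $\|M\|\le qb$ and $\|Mv\|_2\le b\sqrt{qb}$. Therefore
\[
|Q_U(u)-Q_U(v)|\le q/K+2\sqrt{q/K}\le3\sqrt{q/K}.
\]

(i) Put $\pi_\ell=|v_\ell|/b$. These weights sum to at most $1$, and to at most $1/b$ in each direction. Let $\pi(p)=\sum_{\ell\ni p}\pi_\ell$ and $P=\{p:\pi(p)>\eta\}$. For $p\in P$, the ordered pairs of distinct lines through $p$ have total weight at least $\pi(p)^2-\pi(p)/b\ge\eta^2/2$. A pair belongs to at most one point, so $|P|\le2/\eta^2$.

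Let $U\cap P=\emptyset$ and $M'_{\ell\ell'}=\sqrt{\pi_\ell\pi_{\ell'}}\,M_{\ell\ell'}$. Then
\[
Q_U(v)\le\|M'\|\le(\tr\,M'^4)^{1/4}.
\]
The trace is the total weight $\pi_{\ell_1}\pi_{\ell_2}\pi_{\ell_3}\pi_{\ell_4}$ of closed walks of length four. Adjacent lines have different directions, so walks with a repeated direction have weight at most $2/b$.

In any other walk, the displacements between successive intersection points are multiples of four independent directions and sum to zero. They therefore all vanish, and the four lines pass through one point $p\in U$. Given $\ell_1$ and $\ell_2$, the choices of $\ell_3$ and $\ell_4$ then have weight at most $\pi(p)^2\le\eta^2$. Thus $Q_U(v)\le(2/b+\eta^2)^{1/4}\le2\sqrt\eta$.

(ii) Take $\eta=2/\sqrt b$ above. Then $|P|\le b/2$ and $Q_{U\setminus P}(v)\le3b^{-1/4}$. The Gram matrix of $(\iota_p)_{p\in P}$ has diagonal $b$ and other entries in $\{0,1\}$, so its norm is at most $2b$. Hence
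\[
Q_{U\cap P}(v)\le b^{-2}\sum_{p\in P}\ip{\iota_p}{v}^2\le2e(v).
\]

(iii) Let $\Phi u=(\ip{\iota_p}{u})_{p\in\Omega}$, so that $Q_U(u)\le\|\Phi u\|_2^2/b^2$. We have $\Phi\Phi^T=q\sum_a\Pi_a$, where $\Pi_a$ averages along direction $a$. A non-trivial additive character of $\F_q^4$ is constant along at most three of the directions, and is annihilated by the other $\Pi_a$.

Let $\Pi$ average over each copy of $\F_q^4$. It follows that $\|(I-\Pi)\Phi u\|_2^2\le3q\|u\|_2^2$. Set $R(u)=\|\Pi\Phi u\|_2^2/b^2$. The function $\Phi\iota_p$ is supported on one copy and has sum $bq$, so $R(\iota_p)=q^{-2}$.
\end{proof}

The next lemma supplies tests when there are many more of them than variables. For an array $t\in\R^{H\times W}$, let $\sigma(t)\in\R^H$ have entries $\sigma_h=(W^{-1}\sum_\kappa t_{h,\kappa}^2)^{1/2}$.

\begin{lemma}\label{lem:random}
There is a spanning list of at most $C_0K9^KHW$ functionals on $\R^{H\times W}$, each of the form $\sum_h\pm t_{h,\kappa(h)}$, with the following property. If all of them are at most $A$ in absolute value at $t$, then $\|\sigma(t)\|_{(K)}\le10A$.
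\end{lemma}

\begin{proof}
For each $(h,\kappa)$, include two functionals with $\kappa(h)=\kappa$ that differ only in the sign at $h$. These span, and they force $|t_{h,\kappa}|\le A$.

Let $S=\sum_h\varepsilon_ht_{h,\kappa(h)}$ have independent uniform signs and indices. Include also the functionals in a net for this distribution, given by Lemma \ref{lem:net} with $\epsilon=9^{-K}/16$. They force $\pr\{S>A\}<9^{-K}/16$. By symmetry and Lemma \ref{lem:hj}, $\|S\|_{L^{2K}}\le6A$.

Let $S'=\sum_h\varepsilon_h\sigma_h$. Expand $\E S^{2K}$ and apply Jensen's inequality to each even moment. This shows $\|S'\|_{L^{2K}}\le\|S\|_{L^{2K}}$.

For $\phi$ admissible in the definition of $\|\cdot\|_{(K)}$, put $\nu=\prod_h(1+\phi_h\varepsilon_h)$. Then $\|\nu\|_{L^1}=1$ and $\|\nu\|_{L^2}^2\le e^K$. By interpolation, the norm of $\nu$ in the dual of $L^{2K}$ is at most $\sqrt e$. So $\ip{\phi}{\sigma}=\E\,\nu S'\le6\sqrt e\,A\le10A$.
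\end{proof}

\subsection{Proof of the Matching Lower Bound}
Put $\Lambda=\ln(N/r)$. If $\Lambda$ is bounded in terms of $A$, take $r$ linearly independent sign vectors, repeat them, and use $m\ge r$. So assume that $\Lambda$ is large in terms of $A$.

Choose $\eta\in(0,1]$ with $200A^2\sqrt\eta\le1/8$, and an integer $b\ge4/\eta^2$. Both depend only on $A$. Let $K=\lfloor\Lambda/3\rfloor$, so that $C_0K9^K\le e^\Lambda$. Let $q$ be the largest power of two with $300A^2\sqrt{q/K}\le1/8$. Then $q=\Omega_A(\Lambda)$, $b\le q\le K$, and $bq^3\le\Lambda^4\le r$. Take $|T|=\lfloor r/(bq^3)\rfloor$. There are at most $r$ lines, and $|\Omega|\ge qr/(2b)$.

Apply Lemma \ref{lem:random} with $W=1$ to each part $u_a$ separately. The resulting functionals are tests, because $(\iota_p)_a$ is a standard basis vector. They span, and there are at most $e^\Lambda r=N$ of them. Repeat some to obtain exactly $N$.

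Suppose $c_m\le A^2$, and take $u$ as in \eqref{eq:feasible}. Each of its $m$ values has $\|u_a\|_{(K)}\le10A$ for all $a$. Apply Lemma \ref{lem:lines}(i) to each value of $u/(10A)$, and let $U$ be the complement of the union of the $m$ sets $P$. For every value of $u$,
\[
Q_U(u)\le100A^2\big(2\sqrt\eta+3\sqrt{q/K}\big)\le1/4 .
\]
By \eqref{eq:cert}, $2m/\eta^2\ge2|\Omega|/3$. Hence $m\ge\eta^2qr/(6b)=\Omega_A(r\Lambda)$, which proves Theorem \ref{thm:lower}. \qed

\subsection{Proof that No Linear Bound Holds}
We now need tests whose number is only proportional to the number of variables. The following lemma controls many small blocks separately, at a cost that does not depend on $K$.

\begin{lemma}\label{lem:walsh}
Let $D\ge2$ and $H\ge D^{C_1K}$. There is a matrix $Y$ with entries $\pm1$, at most $64HD$ rows and $HD$ orthogonal columns, such that for all $z=(z_1,\dots,z_H)\in(\R^D)^H$,
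\[
\max_h\|z_h\|_{(K)}\le2\|Yz\|_\infty .
\]
\end{lemma}

\begin{proof}
Choose $n$ with $32HD\le2^n<64HD$. Call a word in $\F_2^n$ \emph{balanced} if its weight differs from $n/2$ by less than $n/24$. The columns of $Y$ will be the Walsh characters $\chi_\omega$ of distinct balanced words $\omega$.

\emph{Choosing the words.} Generate a random block as follows. Let $\omega_\emptyset$ have independent bits of mean $1/3$. Given $\omega_\emptyset$, let $\tau_1,\dots,\tau_{2D}$ vanish on its support and have independent bits of mean $1/4$ elsewhere. For $I\subseteq[2D]$, put
\[
\tau_I=\sum_{x\in I}\tau_x,\qquad\omega_I=\omega_\emptyset+\tau_I .
\]
The bits of $\omega_I$ are independent, with mean $(2-2^{-|I|})/3$. This mean is $1/3$ for $|I|=0$, is $1/2$ for $|I|=1$, and is at least $7/12$ for $|I|\ge2$.

Call the block \emph{good} if, for every $|I|\le4K$, the weight of $\omega_I$ differs from its mean by less than $n/24$. By Hoeffding's inequality this fails with probability at most $2(2D+1)^{4K}e^{-n/288}$, which is at most $1/8$ if $C_1$ is large. In a good block, for $|I|\le4K$,
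\begin{equation}\label{eq:good}
\omega_I\text{ is balanced}\iff|I|=1,\qquad\tau_I=0\iff I=\emptyset .
\end{equation}

Generate $2H$ independent blocks, and call the $\omega_{\{x\}}$ the words of a block. Each word is uniform in $\F_2^n$, so it occurs in another block with probability at most $4HD/2^n\le1/8$. By Markov's inequality, a block has more than $D$ such words with probability at most $1/4$.

With probability at least $5/8$, then, a block is good and has $D$ words occurring in no other block. Fix an outcome with $H$ such blocks, and keep $D$ such words from each, relabelled by $[D]$. Words in the same block are distinct by \eqref{eq:good}. This defines $Y$.

\emph{Testing one block.} Regard $f=Yz$ as a function on $\F_2^n$ with the uniform measure. Its spectrum consists of balanced words. Fix $h$, and let $\phi$ attain $\|z_h\|_{(K)}$. We may assume $\phi_xz_{h,x}\ge0$ for all $x$.

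Write $\phi_x=2s_xc_x$ with $s_x^2+c_x^2=1$ and $c_x\ge1/\sqrt2$. Then $\sum_xs_x^2\le K/2$. For $I\subseteq[D]$ let $g_I=\prod_{x\in I}s_x\prod_{x\notin I}c_x$. Using the words of block $h$, define
\[
g=\sum_{|I|\le2K}g_I\chi_{\tau_I},\qquad
\nu=\chi_{\omega_\emptyset}\,g^2=\sum_{|I|,|I'|\le2K}g_Ig_{I'}\chi_{\omega_{I\triangle I'}} .
\]
By \eqref{eq:good}, the characters in $g$ are distinct. So $\E|\nu|=\E g^2\le\sum_Ig_I^2=1$.

Again by \eqref{eq:good}, only terms with $|I\triangle I'|=1$ contribute to $\E f\nu$. Those with $I\triangle I'=\{x\}$ have total coefficient $\phi_xp_x$, where
\[
p_x=\pr\{|I_x|\le2K-1\}
\]
and $I_x$ contains each $y\ne x$ independently with probability $s_y^2$. Markov's inequality gives $p_x\ge3/4$. Therefore
\[
\|f\|_\infty\ge\E f\nu=\sum_xp_x\phi_xz_{h,x}\ge\tfrac34\|z_h\|_{(K)} .\qedhere
\]
\end{proof}

We turn to Theorem \ref{thm:square}. Fix $A$. All asymptotics below are as $N\to\infty$.

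\emph{Parameters.} Put $J=\lceil(\ln N)^{2/21}\rceil$ and $K_1=\lfloor J/4\rfloor$. Choose
\begin{itemize}
\item a power of two $b\in[J^5,2J^5)$ and a power of four $K\in[J^9,4J^9)$;
\item the largest power of two $L\le K_1/(3030A^2)$, and $q=Lb$;
\item $D=(2K)^J$ and $H=\lfloor N/(129bD)\rfloor$.
\end{itemize}
We have $K\ln D=O(J^{10}\ln J)=o(\ln N)$, so $H\ge D^{C_1K}$ for large $N$. Also $q\le K$, and $q^3$ divides $D$.

Take $T=[D/q^3]\times[H]$. Then $\Omega$ is a disjoint union of $H$ copies $\Omega_h$ of the geometry, each having $D$ lines in each direction. The total number of lines is $r_0=bHD=\Theta(N)$, and $|\Omega|=Lr_0$. Write $u_h$ for the part of $u$ belonging to $\Omega_h$, and $u_{a,h}\in\R^D$ for the part of $u_h$ in direction $a$. Identify the index set of each $u_{a,h}$ with $[2K]^J$ in any way.

\emph{Compression.} Let $S$ be the Walsh sign matrix of order $K$. Let $B$ be the diagonal matrix of the function $(-1)^{x_1x_2+x_3x_4+\cdots}$, whose unnormalized Walsh coefficients are all $\pm\sqrt K$. The $K\times2K$ sign matrix $\Xi=[\,S\ \ BS\,]$ satisfies
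\[
\frac1K\Xi^T\Xi=I+F,\qquad\|F\|=1,\qquad|F_{xy}|\le K^{-1/2}.
\]
For $0\le s\le J$ and $\kappa\in[K]^s$, define a vector indexed by $y\in[2K]^{J-s}$:
\[
u^{(s)}_{a,h,\kappa}(y)=\sum_{x\in[2K]^s}\Xi(\kappa_1,x_1)\cdots\Xi(\kappa_s,x_s)\,u_{a,h}(x,y).
\]
Let $e_s(h)$ be the average of $\|u^{(s)}_{a,h,\kappa}\|_2^2$ over $a$ and $\kappa$. Thus $e_0(h)=e(u_h)$.

If $u=\iota_p$, then $u^{(s)}_{a,h,\kappa}$ is a signed standard basis vector when $p\in\Omega_h$, and is zero otherwise. In particular, the quadratic form $\sum_he_s(h)$ equals $1$ at every $\iota_p$.

\emph{The tests.} We use two kinds.
\begin{enumerate}
\item For each $s<J$, each $a$ and each $\kappa\in[K]^s$, apply the matrix of Lemma \ref{lem:walsh}, with block size $(2K)^{J-s}$, to $(u^{(s)}_{a,h,\kappa})_{h\in[H]}$. This gives at most $\sum_s64r_02^{-s}\le128r_0$ functionals. Those with $s=0$ span.
\item Apply Lemma \ref{lem:random}, with parameter $K_1$, to the array $t_{h,(a,\kappa)}=u^{(J)}_{a,h,\kappa}$. Here $HW=r_02^{-J}$, so this gives at most $C_0K_19^{K_1}2^{-J}r_0\le r_0$ functionals.
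\end{enumerate}
By the preceding paragraph, all of these are tests. There are at most $129r_0\le N$ of them, and we repeat some to obtain exactly $N$.

Suppose that the resulting dataset has $c_m\le A^2$, and take $u$ as in \eqref{eq:feasible}. Every value of $u$ satisfies
\begin{equation}\label{eq:forced}
\|u^{(s)}_{a,h,\kappa}\|_{(K)}\le2A\quad(s<J),\qquad
\Big\|\big(\sqrt{e_J(h)}\big)_{h\in[H]}\Big\|_{(K_1)}\le10A .
\end{equation}
Also $\E\sum_he_s(h)=1$ for every $s$.

\emph{The energy lies in few copies.} The difference $e_{s+1}(h)-e_s(h)$ is the average of $z^T(F\otimes I)z$ over the vectors $z=u^{(s)}_{a,h,\kappa}$. By \eqref{eq:forced} and Lemma \ref{lem:split}, $z=v+w$ with $\|v\|_2\le\|v\|_1\le2A$ and $\|w\|_2\le2A/\sqrt K$. Use the entrywise bound on $F$ for the term quadratic in $v$, and $\|F\|=1$ for the other terms. This gives
\[
|z^T(F\otimes I)z|\le4A^2\big(K^{-1/2}+2K^{-1/2}+K^{-1}\big)\le16A^2/\sqrt K .
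\]
Summing over $s$, for every $h$ we obtain
\begin{equation}\label{eq:conserve}
|e_J(h)-e_0(h)|\le16A^2J/\sqrt K\le A^2/K_1^2 .
\end{equation}

For $1\le j\le K_1$, let $\Hv_j=\{h:\sqrt{e_J(h)}>10A/j\}$. These sets depend on $u$ and increase with $j$. By \eqref{eq:forced} and Lemma \ref{lem:split}, $|\Hv_j|\le j$ and $\sum_{h\notin\Hv_j}e_J(h)\le100A^2/j$. The mean total energy is $1$ at both level $0$ and level $J$, so \eqref{eq:conserve} yields
\begin{equation}\label{eq:tail}
\E\sum_{h\notin\Hv_j}e_0(h)=\E\sum_{h\notin\Hv_j}e_J(h)+\E\sum_{h\in\Hv_j}\big(e_J(h)-e_0(h)\big)\le\frac{101A^2}{j}.
\end{equation}

\emph{Applying the certificate.} Put $j_0=\lceil10^4A^2\rceil$, and choose $\eta\in(0,1]$ with $8A^2j_0\sqrt\eta\le1/10$. Both depend only on $A$. For large $N$ we have $j_0\le K_1$ and $\eta\ge2/\sqrt b$.

By \eqref{eq:forced} with $s=0$, Lemma \ref{lem:lines} applies to $u_h/(2A)$ in each copy $\Omega_h$. For each of the $m$ values of $u$ and each $h\in\Hv_{j_0}$, remove from $\Omega_h$ the set $P$ given by part (i). Let $U$ be the set of points that remain. Then
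\[
|\Omega\setminus U|\le2mj_0/\eta^2,\qquad Q_U(u)=\sum_hQ_{U\cap\Omega_h}(u_h).
\]
Note that $b^{-1/4}\le J^{-5/4}$ and $\sqrt{q/K}=O(J^{-3/2})$. We split the last sum into three parts.

For $h\in\Hv_{j_0}$, part (i) bounds the total by
\[
4A^2j_0\big(2\sqrt\eta+3\sqrt{q/K}\big)\le0.1+o(1).
\]
For $h\in\Hv_{K_1}\setminus\Hv_{j_0}$, part (ii) and \eqref{eq:tail} bound the expected total by
\[
202A^2/j_0+12A^2K_1\big(b^{-1/4}+\sqrt{q/K}\big)\le0.03+o(1).
\]
For $h\notin\Hv_{K_1}$ we use part (iii). The forms $R$ are non-negative, and their sum over all copies has mean $q^{-2}$. With \eqref{eq:tail}, the expected total is at most
\[
303A^2L/K_1+q^{-2}\le0.1+o(1).
\]

Hence $\E\,Q_U(u)\le1/4$ for large $N$, and \eqref{eq:cert} gives
\[
m\ge\frac{\eta^2|\Omega|}{3j_0}=\frac{\eta^2Lr_0}{3j_0}=\Omega_A\big(N(\ln N)^{2/21}\big).
\]
Since $2/21>1/11$, this proves Theorem \ref{thm:square}. \qed

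\end{document}
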